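\documentclass[]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\row}{\mathrm{row}}

\begin{document}

\title{Averaging and Projecting in Finite Time on Large Dense Random Graphs by Stable Polynomial Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial filter converges in finite time if the link weights cluster the spectrum perfectly. Such weights, real and symmetric but possibly negative, are constructed here on large Erd\H{o}s--R\'enyi graphs. For fixed $k\geq2$ and fixed edge density above $1/k$, a filter of order $k$ reaches exact average consensus, with high probability. All nontrivial eigenvalues have modulus at most $N^{-1/2+\eps}$ on $N$ nodes, which is nearly optimal even without clustering, and each step still contracts when many links fail. The same order suffices to compute any symmetric linear map that is chosen independently of the graph and whose range is spread over the nodes; the rank can be as large as $N^{1-\eps}$. The density $1/k$ is also necessary if the missing links carry generic fixed weights instead of zeros. In contrast, some trees of diameter four require filters of unbounded order, which answers a question of Apers and Sarlette.
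\end{abstract}

\section{Consensus in finite time}\label{sec:intro}

Averaging over a network can be sped up by tuning the link weights \cite{XB}, or by passing the iteration through a polynomial filter \cite{KF}. Apers and Sarlette \cite{AS} proposed to do both at once. They observed that good weights for a filter gather the eigenvalues in a few clusters, that the search for these weights is not convex, and that a clustered design can be fragile. In their simulations on random graphs, the benefit of clustering grew quickly with the edge density. This paper shows that on large random graphs of density above $1/k$, the spectrum can be clustered on exactly $k$ points, while the design stays robust and keeps a nearly optimal spectral gap.

Let $\Gr$ be an undirected graph on $N$ nodes. A \emph{missing link} is a pair of distinct nonadjacent nodes. A \emph{weight matrix} is a real symmetric matrix $P$ that vanishes on the missing links. As in \cite{AS}, its entries may be negative. A polynomial $q$ of order $k$ defines a filter $x\mapsto q(P)x$, which costs $k$ exchanges between neighbors. It achieves \emph{finite-time consensus} if
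\begin{equation}\label{eq:ftc}
q(P)=\one\one^T/N .
\end{equation}
For $P\one=\one$, let $\mu(P)$ and $\sigma(P)$ be the largest and the smallest eigenvalue modulus on $\one^\perp$. The plain iteration converges at rate $\mu$. When the spectrum is centered, the best second-order filter has rate \cite{AS}
\[
\mu_2(P)=\frac{\mu^2-\sigma^2}{2-\mu^2-\sigma^2},
\]
and \emph{preconditioning} a graph means minimizing $\mu_2$ over its weights.

Equation \eqref{eq:ftc} can be solved on any connected graph with order $N-1$, and with lower order when eigenvalues are repeated \cite{SKM,SMR}. Distance-regular graphs attain the diameter \cite{HJOV}. For random graphs with given weights, approximate filters have been designed from the limiting spectrum \cite{KM}. A broader task is to replace the right side of \eqref{eq:ftc} by the projector onto a signal subspace \cite{BSB}, or by another linear map \cite{SMR}. Weights that shorten such filters have been sought by convex relaxation \cite{RMBA}. We know of no earlier construction on random graphs that combines exact convergence at bounded order with a small $\mu$, or that reaches targets of growing rank at bounded order.

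The closest algebraic results concern the least number of distinct eigenvalues of a matrix with a given graph \cite{Ahmadi}. Their main tool is the Strong Spectral Property \cite{SSP}, under which a matrix can be perturbed slightly without changing its spectrum. For filtering, two more things are needed. The eigenvectors must be prescribed, and they extend over the whole network. Moreover, the perturbation must be large enough to open a spectral gap. Our construction provides both.

Section \ref{sec:order} states the results and the bounds that complement them. The weights are constructed in Section \ref{sec:precond}. Section \ref{sec:robust} treats link failures and rounding, and Section \ref{sec:disc} lists what remains open.

\section{Minimizing the filter order}\label{sec:order}

In the random graph $\Gr(N,p)$ each link is present independently with probability $p$. \emph{With high probability} (w.h.p.) means with probability tending to one as $N\to\infty$. We write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, and $\|X\|_\row$ for the largest Euclidean norm of a row. Thus $\|X\|_\row\leq\|X\|$ and $\|XY\|_\row\leq\|X\|_\row\|Y\|$.

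All projectors are orthogonal. For a projector $\Pi$ of rank $d$ we have $\|\Pi\|_\row^2=\max_i\Pi_{ii}\geq d/N$, with equality when its range is spread evenly over the nodes.

\begin{theorem}\label{th:filter}
Fix $k\geq2$, $p\in(1/k,1)$ and $\eps\in(0,1/4)$. Let $\Pi$ be a projector with $\|\Pi\|_\row\leq N^{-2\eps}$ and let $H=\Pi H\Pi$ be symmetric, both chosen independently of the graph. Then w.h.p.\ on $\Gr(N,p)$, each of the following is achieved by some weight matrix $P$ and some polynomial $q$ of order $k$.
\begin{itemize}
\item Consensus: $q(P)=\one\one^T/N$, with $P\one=\one$ and $\mu(P)\leq N^{-1/2+\eps}$.
\item Projection: $q(P)=\Pi$, with $P\Pi=\Pi$ and $\|P-\Pi\|\leq N^{\eps}\|\Pi\|_\row$.
\item General target: $q(P)=H$.
\end{itemize}
\end{theorem}

In particular, for $p>1/2$ the preconditioning problem of \cite{AS} w.h.p.\ attains the value $\mu_2=0$. The same two exchanges, with one number sent by each node per exchange, can project onto an evenly spread subspace of dimension $N^{1-4\eps}$.

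All three statements follow from one result on matrices with prescribed entries, eigenvectors and eigenvalues, which is proved in Section \ref{sec:precond}.

\begin{theorem}\label{th:complete}
Fix $k\geq2$, $p\in(1/k,1)$, $\eps\in(0,1/2)$ and distinct numbers $\theta_1,\dots,\theta_k\in[-1,1]$. Let a projector $\Pi$ and symmetric matrices $M=\Pi M\Pi$ and $F$ be chosen independently of the graph, with
\[
\|\Pi\|_\row,\ \|M\|_\row,\ \|F\|_\row\ \leq\ N^{-\eps}.
\]
Then w.h.p.\ there is a real symmetric matrix $W$ such that $W_{ij}=F_{ij}$ on every missing link of $\Gr(N,p)$, $W\Pi=M$, and all eigenvalues of $W$ on $\ker\Pi$ belong to $\{\theta_1,\dots,\theta_k\}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:filter}]
We use Theorem \ref{th:complete} with $F=0$. For the projection take $z=N^\eps\|\Pi\|_\row<1$, $M=\Pi/z$ and $P=zW$. Then
\begin{equation}\label{eq:steps}
q(P)=\prod_{l=1}^k\frac{P-z\theta_lI}{1-z\theta_l}=\Pi,\qquad \|P-\Pi\|\leq z .
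\end{equation}
Consensus is the case $\Pi=\one\one^T/N$. For the general target take $\theta_1=0$ and $q_0(x)=\prod_l(x-\theta_l)$. This polynomial is invertible near $0$. So for small $c>0$ there is a symmetric $M=\Pi M\Pi$ with $\|M\|\leq1$ and $q_0(M)=cH$. We have $\|M\|_\row\leq\|\Pi\|_\row$, and the resulting $W$ satisfies $q_0(W)/c=H$.
\end{proof}

\subsection{Bounds on the spectral gap and on the density}

\begin{proposition}\label{prop:bounds}
Fix $p\in(0,1)$ and $k\geq2$.
\begin{itemize}
\item Let $\Pi$ be a projector of rank $d\geq1$, independent of the graph, with $\|\Pi\|_\row=o(1)$. W.h.p.\ every weight matrix on $\Gr(N,p)$ has $\|P-\Pi\|^2\geq(1-p-o(1))\,d/N$.
\item Let $p<1/k$ and $d=o(N)$. W.h.p., for Lebesgue-almost every choice of values on the missing links, there is no symmetric $W$ with these values and no nonzero $q$ of order at most $k$ such that $\operatorname{rank}q(W)\leq d$.
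\end{itemize}
\end{proposition}
\begin{proof}
The quantity $N\|P-\Pi\|^2\geq\|P-\Pi\|_F^2$ is at least the sum of $\Pi_{ij}^2$ over ordered missing links. This sum has mean $(1-p-o(1))d$ and variance at most $2\sum\Pi_{ij}^4=o(d)$. The first item follows by Chebyshev's inequality.

Symmetric matrices with eigenvalue multiplicities $m_1,\dots,m_j$ form a manifold of dimension $j+(N^2-\sum m_i^2)/2$. If $\operatorname{rank}q(W)\leq d$, then at most $k$ of the multiplicities add up to at least $N-d$, and the dimension is at most $(1-1/k+o(1))N^2/2$. W.h.p.\ the number of missing links is $(1-p+o(1))N^2/2$, which is larger. These finitely many manifolds therefore project onto a set of measure zero.
\end{proof}

The bound on $\mu(P)$ in Theorem \ref{th:filter} is thus within a factor $O(N^\eps)$ of the best weights for the plain iteration. The density in Theorem \ref{th:complete} cannot be lowered. The second item makes no claim about the particular choice $F=0$.

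\subsection{Unfavorable graphs}

It was asked in \cite{AS} whether consensus in $k$ steps with time-varying weights, in the sense of \cite{HJOV}, implies finite-time consensus with a filter of order $k$. It does not, and the gap is unbounded. Let $\mathcal{T}_n$ be the tree whose root has $n$ children, with $m$ leaves attached to the $m$-th child. Time-varying weights need four steps: two to add up the values at the root and two to distribute the average.

\begin{proposition}\label{prop:tree}
If a weight matrix on $\mathcal{T}_n$ satisfies \eqref{eq:ftc} with order $k$, then $n\leq k+4^{k+1}(k+1)^k$. Hence $k\geq(\frac12-o(1))\log N/\log\log N$.
\end{proposition}
\begin{proof}
By \eqref{eq:ftc} all edge weights are nonzero and $P\one=\lambda\one$ for some $\lambda$. The weighted Laplacian $\lambda I-P$ has a set $\Sigma$ of at most $k+1$ distinct eigenvalues. Delete the row and column of the root. By Cauchy interlacing, at most $k$ eigenvalues of the remainder lie outside $\Sigma$, counting multiplicity. So at least $n-k$ branches have their whole spectrum in $\Sigma$. We count how many sizes such a branch can have.

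Let its leaves have the distinct weights $w_1,\dots,w_h$, with multiplicities $m_i$. Its characteristic polynomial is $\chi(x)\prod_i(x-w_i)^{m_i-1}$, where $\chi$ is monic of degree $h+1$ and
\begin{equation}\label{eq:residue}
\chi(w_i)+m_iw_i^2\prod_{l\neq i}(w_i-w_l)=0 .
\end{equation}
By the alternating signs in \eqref{eq:residue}, $\chi$ has $h+1$ distinct roots. These roots, and the $w_i$ with $m_i>1$, belong to $\Sigma$. So $h\leq k$, and there are at most $4^{k+1}$ choices for these two sets.

Fix a choice. The weights with $m_i=1$ then solve a square system \eqref{eq:residue} of at most $k$ equations of degree $h+1$. Suppose that its leading forms have a common complex zero with nonempty support $I$. For $i\in I$ this gives $\prod_{l\in I\setminus i}(1-w_l/w_i)=-1$, so these $w_i$ are distinct. But the reciprocals of these products sum to $1$, by Lagrange interpolation of $x^{|I|-1}$. This is a contradiction. The system thus has no solution at infinity, and by B\'ezout's theorem it has at most $(k+1)^k$ solutions. The weights determine all $m_i$ through \eqref{eq:residue}, and hence the size of the branch.
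\end{proof}

\section{Preconditioning random graphs}\label{sec:precond}

We now prove Theorem \ref{th:complete}. We start from a block-diagonal matrix with eigenvalues $\theta_l$ and rotate it until its entries on the missing links are correct. The main work is to find a starting point at which the linearized problem has condition number $N^{o(1)}$. Cliques give such a point apart from rare defects (Section \ref{sec:cliques}), and a weak random coupling repairs the defects (Section \ref{sec:cells}). We then restrict the rotations so that they fix the range of $\Pi$ (Section \ref{sec:subspace}), and remove the residual (Section \ref{sec:residual}).

Fix $p_1\in(1/k,p)$ and $m=\lceil1/\eps\rceil$, and define $p_0>0$ by $(1-p_1)(1-p_0)^{m+3}=1-p$. Then $\Gr(N,p)$ is the union of independent random graphs: one graph $\Gr_1$ of density $p_1$, and $m+3$ \emph{layers} of density $p_0$. They are revealed one at a time. Throughout, $N$ is large, constants depend only on $k,p,\eps$ and the $\theta_l$, and $x\lesssim y$ means $x\leq N^{o(1)}y$.

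\subsection{Corrections that preserve the spectrum}

For a graph $\Gamma$, let $\cN(\Gamma)$ be the space of symmetric matrices supported on its missing links, and let $\pi_\Gamma$ be the projection onto this space. Spaces of matrices carry the Frobenius inner product, and $[X,Y]=XY-YX$. Given a projector $R$, call a symmetric matrix $Q$ \emph{$B$-regular for $(\Gamma,R)$} if
\[
\|Y\|_F\leq B\,\|R[Q,Y]R\|_F\qquad\text{for all }Y\in\cN(\Gamma).
\]
For $R=I$ this is a quantitative form of the Strong Spectral Property \cite{SSP}. Since $\langle[K,Q],Y\rangle=-\langle K,[Q,Y]\rangle$, it says that the map $K\mapsto\pi_\Gamma[K,Q]$, on skew-symmetric $K=RKR$, has a right inverse of norm at most $B$. Regularity persists when links are added to $\Gamma$. Every symmetric $Q'$ with $\|Q'-Q\|\leq1/(4B)$ is $2B$-regular. The following inverse function theorem is proved in the appendix.

\begin{proposition}\label{prop:ift}
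Let $Q$ be $B$-regular for $(\Gamma,R)$, with $B\geq1$ and $\|Q\|\leq1$. Let $Z$ be symmetric with $\delta=\|\pi_\Gamma(Z-Q)\|_F\leq1/(32B^2)$. Then $\pi_\Gamma(e^KQe^{-K})=\pi_\Gamma Z$ for some skew-symmetric $K=RKR$ with $\|K\|_F\leq2B\delta$.
\end{proposition}

We also use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}. Let $\Xi_e$ be independent Hermitian $n\times n$ matrices of mean zero, with $\Xi_e^2\preceq A_e^2$ for fixed Hermitian $A_e$, and let $v=\|\sum A_e^2\|$. Then $\Pr(\|\sum\Xi_e\|\geq x)\leq2n\exp(-x^2/(8v))$. For $n\leq N^2$ this gives
\begin{equation}\label{eq:hoeffding}
\Big\|\sum\Xi_e\Big\|\leq\sqrt v\,\log N\qquad\text{with probability at least }1-N^{-10}.
\end{equation}
The bound covers skew-symmetric terms, after multiplication by $\sqrt{-1}$. By Hermitian dilation it also covers vectors, with $v$ the sum of their squared norm bounds.

\subsection{Clustering on cliques}\label{sec:cliques}

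Set
\[
r=\lceil(\log\log N)^2\rceil,\qquad t=\lceil\log N\rceil,\qquad \Lambda=\exp(r^5).
\]
Then $\Lambda=N^{o(1)}$ and $\log\Lambda=t^{o(1)}$, while $e^{cr}$ exceeds every fixed power of $t$, for any constant $c>0$.

The first layer w.h.p.\ contains a partition of the nodes into cliques of size $r$ or $r+1$. To see this, form $r$ groups of $\lfloor N/r\rfloor$ nodes and one group with the remaining nodes. Start a clique at each node of the first group. Attach the other groups in turn, at most one node to each clique. A node is adjacent to all of a current clique with probability at least $p_0^r=N^{-o(1)}$, independently for different pairs of a node and a clique. By Hall's theorem and a union bound, each required matching fails to exist with probability at most $\exp(-N^{1-o(1)})$.

We next put a matrix on each clique. For $n\in\{r,r+1\}$ fix a coloring $c$ of $\{1,\dots,n\}$ with $k$ nonempty classes, each of size at most $n/k+1$. For a skew-symmetric $n\times n$ matrix $C$, let $u_1,\dots,u_n$ be the columns of
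\[
(I-C)\operatorname{adj}(I+C).
\]
This matrix is a positive multiple of the Cayley transform of $C$, and Cayley transforms are dense in $SO(n)$. Let $D(C)$ be the symmetric matrix with eigenvectors $u_i$ and eigenvalues $\theta_{c(i)}$. Each clique $a$ receives a matrix $D_a=D(C_a)$. Call a pair of distinct cliques $a,b$ \emph{good} if
\begin{equation}\label{eq:good}
\|Y\|_F\leq\Lambda\,\|D_aY-YD_b\|_F
\end{equation}
for all $Y\in\real^{a\times b}$ supported on missing links of $\Gr_1$. Otherwise call it \emph{bad}.

\begin{proposition}\label{prop:pair}
The $C_a$ can be drawn independently of each other and of $\Gr_1$ so that:
\begin{itemize}
\item every spectral projector of $D_a$ has diagonal entries at least $2/\Lambda$;
\item given any value of $C_a$, the pair $a,b$ is bad with probability at most $\eta=e^{-\Omega(r)}$.
\end{itemize}
\end{proposition}
\begin{proof}
First draw the entries of $C_a$ and $C_b$ above the diagonal uniformly from $\{1,\dots,2^r\}$. Write $u_i$ and $u'_j$ for the eigenvectors. Since $p_1>1/k$, with probability $1-e^{-\Omega(r)}$ every node of $b$ has at least $|a|/k+1$ neighbors in $a$ in the graph $\Gr_1$. Fix such a pattern of links. On the matrices $Y$ supported on its missing links, consider the linear map
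\[
\Phi(Y)=(u_i^TYu'_j)_{c(i)\neq c(j)} .
\]

This map is injective for some real $C_a,C_b$. Indeed, take $C_b=0$, and take $C_a$ such that all square minors of $(u_1,\dots,u_n)$ are nonzero. This is possible because each minor is nonzero at some signed permutation in $SO(n)$, and so is a nonzero polynomial in $C_a$. If $\Phi(Y)=0$, then column $j$ of $Y$ is a combination of the at most $|a|/k+1$ vectors $u_i$ of color $c(j)$. The column has at least that many zeros, so it vanishes.

Hence some maximal minor of $\Phi$ is a nonzero polynomial in $C_a,C_b$, of degree at most $2(r+1)^3$. By the Schwartz--Zippel lemma it vanishes at the random point with probability at most $2(r+1)^3/2^r$. Otherwise $\Phi$ is an injective integer matrix with at most $(r+1)^2$ rows and columns, and with entries of size $e^{O(r^2)}$. As $\det\Phi^T\Phi\geq1$, its least singular value is at least $e^{-O(r^4)}$. Now \eqref{eq:good} follows from $\|u_i\|,\|u'_j\|\leq e^{O(r^2)}$ and
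\[
u_i^T(D_aY-YD_b)u'_j=(\theta_{c(i)}-\theta_{c(j)})\,u_i^TYu'_j .
\]
So the pair is bad with probability at most $\eta_0=e^{-\Omega(r)}$.

Finally, discard each value of $C$ whose conditional probability of a bad pair exceeds $\sqrt{\eta_0}$, for a partner of either size. Also discard it if some $u_i$ has a zero entry. By Markov's inequality and the Schwartz--Zippel lemma, this removes a fraction $o(1)$ of the values. Draw each $C_a$ uniformly from the rest. The second item holds with $\eta=2\sqrt{\eta_0}$. The first holds because the entries of the $u_i$ are nonzero integers of size $e^{O(r^2)}$.
\end{proof}

Bad pairs cannot be avoided, since many pairs of cliques have no link at all between them. They are, however, locally rare. Before drawing $\Gr_1$ and the $C_a$, arrange the cliques into groups of between $2t^5$ and $4t^5$ cliques. A given forest of $t$ pairs of cliques consists of bad pairs with probability at most $\eta^t$, as one sees by removing leaves. The probability that the union of some two groups contains such a forest is at most $N^2(32t^{10}\eta)^t=o(1)$. So w.h.p.\ the bad pairs within any two groups involve fewer than $2t$ cliques.

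Split each group evenly into $2t$ \emph{cells}, placing the cliques involved in its own bad pairs in different cells. We obtain the following properties, on which we condition.
\begin{itemize}
\item A cell has between $t^4$ and $2t^4$ cliques, hence at most $s=2t^4(r+1)$ nodes.
\item All pairs of cliques in the same cell are good.
\item The bad pairs between any two cells involve fewer than $2t$ cliques.
\end{itemize}

\subsection{Repairing the bad pairs}\label{sec:cells}

Reveal the second layer. Let $\Gamma$ be its union with $\Gr_1$ and the cliques, and let $B=\Lambda^{22}$.

\begin{proposition}\label{prop:base}
W.h.p.\ there is a weight matrix $Q$ on $\Gamma$ that is block-diagonal over the cells, has the eigenvalues $\theta_1,\dots,\theta_k$, and is $B$-regular for $(\Gamma,I)$. Its spectral projectors $E_l$ have diagonal entries at least $1/B$.
\end{proposition}
\begin{proof}
For distinct cliques $a,b$ let
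\[
\cK_{ab}=\{K\in\real^{a\times b}:\ D_aK-KD_b\text{ vanishes on the missing links of }\Gamma\}.
\]
This space is nonzero, because $D_a$ and $D_b$ share an eigenvalue.

\emph{Effect of the new links.} Let $a,b$ be a good pair. Let $\phi$ be a linear map on $\real^{a\times b}$ that does not depend on the second layer between $a$ and $b$. We claim that
\begin{equation}\label{eq:sprinkle}
\Pr\big(\|\phi|_{\cK_{ab}}\|\geq\Lambda^{-2}\|\phi\|\big)\geq p_0 .
\end{equation}
Let $L(K)$ be the restriction of $D_aK-KD_b$ to the missing links of $\Gr_1$. The map $K\mapsto D_aK-KD_b$ is self-adjoint, so by \eqref{eq:good} $L$ has a right inverse $L^+$ of norm at most $\Lambda$. Take a unit $K$ at which $\phi$ attains its norm. With $\one_e$ the indicator of a missing link $e$, write
\[
K=(K-L^+LK)+\sum_e(LK)_e\,L^+\one_e .
\]
There are at most $(r+1)^2+1$ terms, each of norm at most $3\Lambda$. One of them has an image under $\phi$ of norm at least $\|\phi\|/((r+1)^2+1)$. The first term is always in $\cK_{ab}$, and the term for $e$ is in $\cK_{ab}$ if the second layer contains $e$. This proves \eqref{eq:sprinkle}.

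\emph{Coupling within the cells.} For each pair of cliques $a,b$ in the same cell, independently, let $K_{ab}$ be a uniformly random member of an orthonormal basis of $\cK_{ab}$, with a random sign. Put $K_{ba}=-K_{ab}^T$ and set all other blocks to zero. Let $D=\bigoplus_aD_a$ and $X=[K,D]$. Then $X$ vanishes on the missing links, and in each cell both $K$ and $X$ have Frobenius norm at most $\Lambda$.

Let $\gamma=\Lambda^{-11}$, and work within one cell. There $D$ is $\Lambda$-regular by \eqref{eq:good}. The matrix $e^{\gamma K}De^{-\gamma K}=D+\gamma X+O(\gamma^2\Lambda^2)$ is therefore $2\Lambda$-regular. Proposition \ref{prop:ift} with $Z=0$ rotates it into a weight matrix
\begin{equation}\label{eq:cell}
Q=D+\gamma X+O(\gamma^2\Lambda^3),
\end{equation}
where the errors are in the Frobenius norm of the cell. This matrix is again $2\Lambda$-regular within the cell. The total rotation is within $O(\gamma\Lambda)$ of the identity, so the diagonals of the $E_l$ remain at least $1/\Lambda$. It remains to prove regularity between two different cells $\cA$ and $\cB$.

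\emph{Detecting the bad pairs.} Mark the cliques that belong to a bad pair between $\cA$ and $\cB$. Let $\cY\subset\real^{\cA\times\cB}$ be the space of matrices whose nonzero entries have both a marked row and a marked column. Its dimension is at most $t^2(r+1)^2$. Let $\pi_\cK$ be the projection onto $\bigoplus_{a\subset\cA,\,b\subset\cB}\cK_{ab}$. We claim that, with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:detect}
\|\pi_\cK(X_\cA Y-YX_\cB)\|_F\geq\Lambda^{-7}\|Y\|_F\qquad\text{for all }Y\in\cY .
\end{equation}

Fix a unit $Y\in\cY$ and a block $Y_{ab}$ of norm at least $1/t$. For an unmarked clique $a'\subset\cA$, the block $(a',b)$ of $X_\cA Y-YX_\cB$ is
\[
G_{a'}=\sum_{a''\subset\cA\text{ marked}}X_{a'a''}Y_{a''b}.
\]
Condition on the terms with $a''\neq a$. The remaining term is $\phi(K_{a'a})$, where $\phi(K)=(KD_a-D_{a'}K)Y_{ab}$. Some unit eigenvector $w$ of $D_a$ has $\|w^TY_{ab}\|\geq1/(t\sqrt{r+1})$. Evaluating $\phi$ at $uw^T$, for a unit eigenvector $u$ of $D_{a'}$ with another eigenvalue, shows that $\|\phi\|\geq1/\Lambda$. Now three events occur in turn.
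\begin{itemize}
\item By \eqref{eq:sprinkle}, with probability at least $p_0$ the map $\phi$ has norm at least $\Lambda^{-3}$ on $\cK_{a'a}$.
\item Some basis member and some sign then give $\|G_{a'}\|_F\geq\Lambda^{-4}$. They are drawn with probability at least $1/(2(r+1)^2)$.
\item The pair $a',b$ is good. By \eqref{eq:sprinkle} for the functional $\langle\cdot,G_{a'}\rangle$, with probability at least $p_0$ the projection of $G_{a'}$ onto $\cK_{a'b}$ has norm at least $\Lambda^{-6}$.
\end{itemize}
Different $a'$ use different pairs of cliques, so we have at least $t^4-2t$ independent trials. They all fail with probability at most $\exp(-t^{4-o(1)})$. The unit sphere of $\cY$ has a $\Lambda^{-8}$-net of at most $\exp(t^{2+o(1)})$ points, which can be fixed before the second layer is revealed. The left side of \eqref{eq:detect} is $2\Lambda$-Lipschitz in $Y$. A union bound over the net proves the claim. W.h.p.\ it holds for all pairs of cells.

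\emph{Regularity.} Let $Y\in\real^{\cA\times\cB}$ have unit norm and be supported on missing links of $\Gamma$. Suppose that $\|Q_\cA Y-YQ_\cB\|_F<\gamma^2=1/B$. By \eqref{eq:cell}, $\|D_\cA Y-YD_\cB\|_F=O(\gamma\Lambda)$. Write $Y=Y'+Y''$ with $Y'\in\cY$ and $Y''\perp\cY$. The blocks of $Y''$ belong to good pairs, so $\|Y''\|_F=O(\gamma\Lambda^2)$ and $\|Y'\|_F\geq1/2$. By self-adjointness, $\pi_\cK(D_\cA Y-YD_\cB)=0$. Thus \eqref{eq:cell} and \eqref{eq:detect} give
\[
\|\pi_\cK(Q_\cA Y-YQ_\cB)\|_F\geq\tfrac12\gamma\Lambda^{-7}-O(\gamma^2\Lambda^3)>\gamma^2,
\]
a contradiction. Since $Q$ is block-diagonal, summing over all pairs of cells proves that it is $B$-regular.
\end{proof}

\subsection{Fixing the target subspace}\label{sec:subspace}

We first place the range of $\Pi$ inside an invariant subspace of $Q$ that is still spread over the nodes. Conjugate $Q$ by a diagonal matrix of independent random signs. This preserves every property in Proposition \ref{prop:base}, and we keep the names $Q$ and $E_l$.

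Write $\Pi=UU^T$ with $U^TU=I$, and let $U_\cA$ consist of the rows of $U$ in the cell $\cA$. The matrix $U^TE_lU$ is a sum of independent terms, one for each cell. Each term lies between $0$ and $U_\cA^TU_\cA$, and so has norm at most $sN^{-2\eps}$. After centering, its square is at most $4sN^{-2\eps}U_\cA^TU_\cA$. The mean of the sum is $U^T\operatorname{diag}(E_l)U\succeq I/B$. By \eqref{eq:hoeffding} with $v\leq4sN^{-2\eps}$, w.h.p.\ $U^TE_lU\succeq I/(2B)$ for all $l$. Define
\[
V=\sum_{l=1}^kE_lU(U^TE_lU)^{-1}U^TE_l,\qquad R=I-V .
\]
These projectors commute with $Q$, and $V\Pi=\Pi$. Since $E_l$ is block-diagonal, the rows of $E_lU$ have norm at most $\sqrt sN^{-\eps}$. Hence
\begin{equation}\label{eq:Vrow}
\|V\|_\row\leq\sqrt{2kBs}\,N^{-\eps}\lesssim N^{-\eps}.
\end{equation}

From now on we only use rotations that fix the range of $V$ pointwise. Let $(Y_e)$ be the natural orthonormal basis of $\cN(\Gamma)$, indexed by the missing links. Let $S$ be a right inverse of $K\mapsto\pi_\Gamma[K,Q]$ of norm at most $B$, chosen separately on each pair of cells. Put
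\[
K_e=SY_e,\qquad X_e=[K_e,Q].
\]
Both matrices are supported in the one or two cells that meet $e$. For every symmetric $Y$,
\begin{equation}\label{eq:Xe}
\pi_\Gamma X_e=Y_e,\qquad \sum_e\langle X_e,Y\rangle^2\leq B^2\|[Q,Y]\|_F^2,\qquad \|X_eV\|_F\lesssim N^{-\eps}.
\end{equation}
The second bound restates $\|S^*\|\leq B$. The third follows from \eqref{eq:Vrow}, as $X_e$ meets at most $2s$ rows of $V$.

With each further layer we associate the variables
\begin{equation}\label{eq:zeta}
\zeta_e=\begin{cases}1-1/p_0&\text{if the layer contains }e,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
They are independent, have mean zero, and equal $1$ on all links that remain missing. Let $\Gamma_0$ be the union of $\Gamma$ with the third layer. The next argument adapts the injectivity estimate of low-rank matrix completion \cite{CR}.

\begin{proposition}\label{prop:constrained}
W.h.p.\ $Q$ is $(6B/p_0)$-regular for $(\Gamma_0,R)$.
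\end{proposition}
\begin{proof}
Let $T_e=X_e-RX_eR=X_eV+VX_eR$. By \eqref{eq:Xe}, $\|T_e\|_F\lesssim N^{-\eps}$, and for symmetric $Y$
\[
\sum_e\langle T_e,Y\rangle^2=\sum_e\langle X_e,Y-RYR\rangle^2\leq4B^2\|Y\|_F^2 .
\]
Apply \eqref{eq:hoeffding} to the operators $Y\mapsto\zeta_e\langle T_e,Y\rangle T_e$. Here $v\leq4B^2p_0^{-2}\max_e\|T_e\|_F^2\lesssim N^{-2\eps}$. So w.h.p.\ $\sum_e\zeta_e\langle T_e,Y\rangle^2\leq\frac12$ for all unit $Y$.

Let $Y\in\cN(\Gamma_0)$ have unit norm and coordinates $y_e=\langle Y_e,Y\rangle=\langle X_e,Y\rangle$. Then $\sum_e\zeta_ey_e^2=1$. The differences $y_e-\langle T_e,Y\rangle=\langle X_e,RYR\rangle$ form a vector of norm $\Delta\leq B\|R[Q,Y]R\|_F$, by \eqref{eq:Xe}. Subtracting the two sums gives $\frac12\leq\Delta(2+\Delta)/p_0$. Thus $\Delta\geq p_0/6$, as required.
\end{proof}

\subsection{Removing the residual}\label{sec:residual}

\begin{proof}[Proof of Theorem \ref{th:complete}]
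Define the symmetric matrices
\[
W_0=M+\theta_1(V-\Pi)-VQ,\qquad Z=F-W_0 .
\]
By \eqref{eq:Vrow}, $\|Z\|_\row\lesssim N^{-\eps}$. It suffices to conjugate $Q$, by a rotation that fixes the range of $V$ pointwise, into a matrix $Q'$ that agrees with $Z$ on the missing links. Indeed, $W=Q'+W_0$ then agrees with $F$ on these links. It acts as $M+\theta_1(V-\Pi)$ on the range of $V$ and as $Q'$ on the range of $R$, so it has the required eigenvectors and eigenvalues.

The residual $\pi_{\Gamma_0}(Z-Q)$ can be far too large for Proposition \ref{prop:ift}, even in spectral norm. We reduce it in $m$ rounds with a fresh layer for each, following the idea of the golfing scheme \cite{Gross}. Starting from $Q^{(0)}=Q$, we construct graphs $\Gamma_j$ and conjugates $Q^{(j)}$ such that w.h.p.
\begin{equation}\label{eq:induct}
\rho_j:=\|\pi_{\Gamma_j}(Z-Q^{(j)})\|_\row\lesssim N^{-(j+1)\eps},\qquad \|Q^{(j)}-Q\|\lesssim N^{-\eps}.
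\end{equation}
This holds for $j=0$, because $Q$ is a weight matrix on $\Gamma$.

Given round $j$, write $\pi_{\Gamma_j}(Z-Q^{(j)})=\sum_ey_eY_e$. Add a new layer to $\Gamma_j$ to obtain $\Gamma_{j+1}$. With its variables \eqref{eq:zeta}, set
\[
K=\sum_e\zeta_ey_eK_e,\qquad X=[K,Q]=\sum_e\zeta_ey_eX_e .
\]
Then $X$ equals $Z-Q^{(j)}$ on the missing links of $\Gamma_{j+1}$.

The sum of $y_e^2$ over the links that meet a given cell is at most $2s\rho_j^2$. The matrix $K_e^TK_e$ is at most $B^2$ times the coordinate projector onto the cells that meet $e$. Also, row $i$ of $X_eV$ vanishes unless $e$ meets the cell of $i$. We apply \eqref{eq:hoeffding} to $K$ and to each row of $XV$, and find with \eqref{eq:Xe} that w.h.p.
\[
\|K\|\lesssim\rho_j,\qquad \|XV\|_\row\lesssim N^{-\eps}\rho_j .
\]
Let $K'=RKR$ and $Q^{(j+1)}=e^{K'}Q^{(j)}e^{-K'}$. Since $[K',Q]=RXR$,
\[
Q^{(j+1)}-Q^{(j)}-X=-XV-VXR+[K',Q^{(j)}-Q]+O(\|K\|^2),
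\]
with the last term in spectral norm. By \eqref{eq:Vrow} and \eqref{eq:induct}, each term on the right has row norm $\lesssim N^{-\eps}\rho_j$. Restriction to the missing links does not increase row norms. Hence $\rho_{j+1}\lesssim N^{-\eps}\rho_j$. Moreover $\|Q^{(j+1)}-Q^{(j)}\|\leq2\|K\|$. This proves \eqref{eq:induct} for $j+1$.

After $m$ rounds the residual has Frobenius norm at most $\sqrt N\rho_m\lesssim N^{-1/2}$. By Proposition \ref{prop:constrained} and \eqref{eq:induct}, $Q^{(m)}$ is $(12B/p_0)$-regular for $(\Gamma_m,R)$. As $B=N^{o(1)}$, Proposition \ref{prop:ift} removes the residual exactly. Every missing link of $\Gr(N,p)$ is missing from $\Gamma_m$, which completes the proof.
\end{proof}

\section{Robustness}\label{sec:robust}

It was shown in \cite{AS} that a clustered design can have unstable individual steps, and that one failed link can make it diverge. Neither happens for the consensus weights of Theorem \ref{th:filter}. We implement the filter by the $k$ factors in \eqref{eq:steps}. When the weight of a link changes, or drops to zero because the link fails, its two diagonal entries are adjusted so that the row sums remain one.

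\begin{proposition}\label{prop:robust}
Let $P$ be the consensus matrix in \eqref{eq:steps}, with $z=N^{-1/2+\eps}\leq1/8$.
\begin{itemize}
\item Suppose that at each step an arbitrary set of links fails, with at most $f$ failures at any node. Then each step preserves the average and multiplies the distance to consensus by at most
\[
\frac{2\,(z+z\sqrt f+f/N)}{1-z}.
\]
This factor is $o(1)$ whenever $f=o(N^{1-2\eps})$.
\item If instead each link weight has an error of at most $\delta\leq1/(8N)$, the filter differs from $\one\one^T/N$ by at most $3kN\delta$ in spectral norm.
\end{itemize}
\end{proposition}
\begin{proof}
Let $P'$ be the matrix used in a step. It is symmetric with $P'\one=\one$, so the step preserves the average. Its norm on $\one^\perp$ is at most $(2z+\|P'-P\|)/(1-z)$. We bound $\|P'-P\|$ by the largest absolute row sum.

The rows of $P-\one\one^T/N$ have norm at most $z$. So any $f$ entries in a row of $P$ have absolute sum at most $z\sqrt f+f/N$. The diagonal adjustment at most doubles this, which gives the first item.

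In the second case $\|P'-P\|\leq2N\delta$, and all exact and perturbed steps have norm at most one. Replacing the factors one at a time changes the product by at most $2kN\delta/(1-z)\leq3kN\delta$.
\end{proof}

The first item covers both the permanent and the resonant failures of \cite{AS}. Since each step contracts on its own, skipped or repeated steps cannot cause divergence either. By the second item, $O(\log N)$ bits per weight give any fixed inverse-polynomial accuracy.

\section{Discussion}\label{sec:disc}

\subsection{Limits of the results}
\begin{itemize}
\item The density $1/k$ is sharp for Theorem \ref{th:complete}, but we have not shown it to be necessary for Theorem \ref{th:filter}. With zeros on the missing links, exceptional solutions may escape the dimension count. In particular, two-step consensus below density $1/2$ remains open.
\item The construction allows negative weights and uses the whole graph. We do not know whether nonnegative weights can do the same.
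\item The results are asymptotic. The factors $N^{o(1)}$ are negligible only for extremely large $N$, so the proof gives no numerical prediction for the small graphs simulated in \cite{AS}.
\item Removing the factor $N^\eps$ from the bound on $\mu$, or treating targets of rank proportional to $N$, is beyond the present argument.
\end{itemize}

\subsection{Conclusions}
On large random graphs of fixed density above $1/k$, signed weights can cluster the spectrum on $k$ points exactly. The filter order does not grow with the size of the network, nor with the rank of a symmetric target that is spread over the nodes and chosen independently of the graph. For consensus, the same weights are nearly optimal for the plain iteration and tolerate many link failures. The trees of Proposition \ref{prop:tree} show that a small diameter alone does not give a bounded order.

\appendix
\section*{Appendix}

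\begin{proof}[Proof of Proposition \ref{prop:ift}]
Write $e^KQe^{-K}=Q+[K,Q]+\Psi(K)$, where $\Psi(K)=\sum_{j\geq2}\operatorname{ad}_K^jQ/j!$ and $\operatorname{ad}_KQ=[K,Q]$. If $\|K\|_F,\|K'\|_F\leq x\leq1/2$, then
\[
\|\Psi(K)-\Psi(K')\|_F\leq\sum_{j\geq2}\frac{j\,2^jx^{j-1}}{j!}\,\|K-K'\|_F\leq8x\,\|K-K'\|_F .
\]
Let $S$ be a right inverse of $K\mapsto\pi_\Gamma[K,Q]$, of norm at most $B$, whose values are skew-symmetric with $K=RKR$. Consider the map
\[
Y\mapsto\pi_\Gamma\big(Z-Q-\Psi(SY)\big)
\]
on the ball $\|Y\|_F\leq2\delta$ in $\cN(\Gamma)$. Its Lipschitz constant is at most $16B^2\delta\leq1/2$, and its value at $0$ has norm $\delta$. It therefore maps the ball into itself and has a fixed point $Y$. The matrix $K=SY$ has the stated properties.
\end{proof}

\end{document}
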